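# The Price of a Flipped Comparison: Exact Regret Trade-offs for Corrupted Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit algorithm that tolerates corrupted feedback pays both for each flipped comparison and for the exploration that exposes the flips. We determine the exact asymptotic trade-off between these two costs in high-probability regret bounds. The characterization holds for every class of preference matrices with unique winners and every assignment of positive prices to pairs. Under the Condorcet assumption the optimal regret per flip is 2, and stochastic transitivity does not reduce it. Under the Bradley–Terry–Luce model with $K$ arms and utility range $b$, it is exactly $2/(1+(K-2)\operatorname{sech}^2(b/2))$, so for fixed $b$ a total of $C$ flips costs only $O(C/K)$. We also obtain robust guarantees for all tournament solutions. Our lower bound uses an attack that leaves the distribution of the feedback unchanged. It shows that exploration of order $\ln T\,\ln(\ln T/\delta)$ is necessary, iterated logarithm included.

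**Keywords:** Dueling Bandits, Adversarial Corruptions, Asymptotic Optimality, Bradley–Terry–Luce Model

## 1. Introduction

A dueling bandit learner repeatedly selects two of $K$ arms and observes a noisy comparison between them. When the comparisons come from users, some of them may be falsified. Agarwal, Agarwal and Patil (2021) modeled this with an adversary who flips outcomes before the learner chooses its pair. Assuming a Condorcet winner $i^*$ with gaps $\Delta_i$, they proved a high-probability regret bound with leading terms of order

$$\frac{K^2\ln(1/\delta)}{\Delta_{\min}}\,C_{i^*}+\sum_{i\ne i^*}\frac{\ln T}{\Delta_i}\ln\frac{K\ln T}{\delta},$$

where $C_{i^*}$ counts the flips on pairs containing $i^*$. They asked three questions:

- Is the factor $1/\Delta_{\min}$ necessary?
- Is corruption cheaper under strong stochastic transitivity (SST), the stochastic triangle inequality (STI), or the Bradley–Terry–Luce (BTL) model?
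- What is possible for other notions of winner?

Their model counts flips pair by pair, and their bound charges nothing for most pairs. This suggests viewing a robustness guarantee as a *price list*, which states how much regret a flip on each pair may cause. All three questions then become cases of a single one: which price lists can a learner honor, and how much must it explore to do so?

### 1.1. Problem (Informal)

The preference matrix $\mu$ belongs to a known class $\mathcal M$, and a flip on pair $a$ has price $\gamma_\mu(a)$. Let $C_\gamma$ be the total price of the flips that the adversary actually makes. The learner knows neither $\mu$ nor $C_\gamma$. We seek all $\gamma$ and $\kappa$ for which it can guarantee, with probability $1-\delta$,

$$R_T\le(1+o(1))\,C_\gamma+(\kappa(\mu)+o(1))\,\ln T\,\ln\frac{\ln T}{\delta}.\tag{1}$$

### 1.2. Overview of Results

**Theorem 1 (Informal)** *Suppose that winners are unique and prices are positive. Then (1) is achievable if and only if $\gamma$ satisfies a one-round condition, called solvency, and $\kappa\ge\kappa^*_\gamma$. Here $\kappa^*_\gamma(\mu)$ is the value of an explicit semi-infinite linear program.*

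The upper bound also covers multiple winners and suitable zero prices. Our results answer the three questions as follows.

**Condorcet winners.** With probability $1-\delta$ one can achieve

$$R_T\le(1+o(1))\Big(2C_{i^*}+\sum_{i\ne i^*}\frac{\ln T\,\ln(\ln T/\delta)}{4\Delta_i}\Big).$$

The coefficient 2 is optimal. Given that coefficient, the constant $1/4$ is optimal for small gaps. We also find the exact exploration cost for every larger coefficient.

**Additional structure.** SST and STI leave the optimal price at 2. Under BTL with bounded utilities it falls to $\Theta(1/K)$, and we compute it exactly. The $\Omega(C)$ bound of Agarwal et al. (2021), proved for two arms, can therefore be beaten by a factor of order $K$. However, any price below 2 raises the worst-case exploration cost from order $1/\Delta_{\min}$ to order $1/\Delta_{\min}^2$.

**Tournament solutions.** The Copeland set, top cycle, uncovered set and Banks set all admit (1), with each price equal to the inverse margin of the pair. Here the inverse margin is unavoidable.

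The program $\kappa^*_\gamma$ describes an adversary who first imitates another instance and then gradually withdraws its corruption. Its constraints are indexed by *paths* of matrices, which may leave $\mathcal M$. Our algorithm explores just enough to detect every profitable path. For the lower bound, we hide one such path at each of $\Theta(\ln T)$ time scales while keeping the feedback exactly i.i.d. Failed attempts reveal nothing, so each attempt must succeed with probability at most about $\delta/\ln T$.

The characterization is asymptotic, and we do not claim that the general algorithm is efficient or practical. Appendix C gives an efficient algorithm that attains the $C/K$ rate for BTL at every horizon.

### 1.3. Related Work

Lykouris et al. (2018) introduced stochastic bandits with adversarial corruption. From Gupta et al. (2019) we take the use of randomized geometric epochs, with each epoch's regret charged to earlier corruption. For Condorcet dueling bandits, Saha and Gaillard (2022) obtained *expected* regret $O(C_{i^*}+\sum_i\ln T/\Delta_i)$, which already removes $K^2/\Delta_{\min}$ in expectation. For Gaussian bandits, Jin and Zhou (2027) attained the Lai–Robbins constant in expectation with corruption coefficient 27. They also showed that the coefficient must be at least 2. Our results concern high probability and realized corruption, and determine both coefficients together.

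Without corruption, optimal expected regret is described by the program of Graves and Lai (1997). Komiyama et al. (2015) treat the Condorcet case. For corrupted linear bandits, Lee et al. (2021) proved a high-probability bound with leading terms $O(c\ln T\ln(T/\delta)+C)$, where $c$ is the Graves–Lai constant. They and Auer and Chiang (2016) showed that high-probability adversarial guarantees force an extra logarithm. The idea of attacking a poorly explored time scale comes from those lower bounds. Our way of concealing the attack is a sequential form of the splitting construction of Aumann and Maschler (1995).

Solvency resembles the response condition in Blackwell's (1956) approachability theorem. We verify it using the von Neumann winners of Dudík et al. (2015). Agarwal et al. (2020) studied corrupted BTL comparisons offline, and Ramamohan et al. (2016) studied general tournament solutions in uncorrupted dueling bandits.

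### 1.4. Organization

Section 2 defines the problem and states the characterization. Sections 3 and 4 give the algorithm and its analysis, and Section 5 proves the converse. Section 6 treats the three applications, and Section 7 concludes.

## 2. Problem Setting

Let $E$ be the set of pairs of distinct arms. A preference matrix is a vector in $[0,1]^E$, with the conventions $\mu_{ji}=1-\mu_{ij}$ and $\mu_{ii}=1/2$.

We are given a class $\mathcal M\subseteq(0,1)^E$ and gaps $\Delta_\mu(i)\in[0,1/2]$ that are continuous in $\mu\in\mathcal M$. Arms of gap zero are *winners*, and every $\mu$ has at least one. We write $\Delta_{\min}$ for the least positive gap. For a pair $\{i,j\}$ and a distribution $p$ on arms, put

$$r_\mu(\{i,j\})=\Delta_\mu(i)+\Delta_\mu(j),\qquad r_\mu(p)=2\sum_ip_i\Delta_\mu(i).$$

We identify an arm with the point mass on it. Round $t$ follows the protocol of Agarwal et al. (2021):

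1. Nature draws independent outcomes $Z^t_a\sim\mathrm{Bernoulli}(\mu_a)$ for $a\in E$.
2. The adversary sees $Z^t$ and the past, and chooses $\widetilde Z^t\in\{0,1\}^E$.
3. The learner chooses $(u^t,v^t)$ using fresh randomness. If $u^t\ne v^t$, it observes $\widetilde Z^t_{u^tv^t}$.

The regret is $R_T=\sum_{t\le T}(\Delta_\mu(u^t)+\Delta_\mu(v^t))$. A *price list* assigns a number $\gamma_\mu(a)\in[0,\infty)$ to each $\mu\in\mathcal M$ and $a\in E$. Define

$$\|x\|_\mu=\sum_a\gamma_\mu(a)|x_a|,\qquad C_\gamma=\sum_{t\le T}\|\widetilde Z^t-Z^t\|_\mu,\qquad E_\mu=\{a:\gamma_\mu(a)>0\}.$$

Fix any sequence $\delta=\delta_T\to0$ with $\ln(1/\delta)=T^{o(1)}$. The convergence may be arbitrarily slow. Let $L=\ln(\ln T/\delta)$.

For $\kappa:\mathcal M\to[0,\infty)$, call $(\gamma,\kappa)$ *achievable* if some learner, given $T$ and $\delta$, has the following property. For every $\mu\in\mathcal M$ and $\varepsilon>0$, for all sufficiently large $T$, and against every adversary,

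$$\Pr\big(R_T\le(1+\varepsilon)C_\gamma+(\kappa(\mu)+\varepsilon)L\ln T\big)\ge1-\delta.$$

Let $d$ denote Bernoulli relative entropy. A *$\nu$-path* is a step function $\lambda:(0,1]\to(0,1)^E$ with finitely many steps that equals $\nu$ near 0. Its information on pair $a$ is

$$I_a(\lambda)=\int_0^1d(\nu_a,\lambda_a(u))\,\frac{du}{u}.$$

**Definition 2** *A distribution $p$ is a **safe response** to $\lambda\in[0,1]^E$ if $r_\mu(p)\le\|\lambda-\mu\|_\mu$ for all $\mu\in\mathcal M$. The price list is **solvent** if every $\lambda$ has a safe response.*

*A triple $(\nu,p,\eta)$ with $\nu\in\mathcal M$, $r_\nu(p)=0$ and $\eta\in[0,\infty)^E$ is a **certificate** if, for all $\mu\in\mathcal M$ and all $\nu$-paths $\lambda$,*

$$\int_0^1\|\lambda(u)-\mu\|_\mu\,du<r_\mu(p)\quad\Longrightarrow\quad\sum_a\eta_aI_a(\lambda)\ge1.\tag{2}$$

*Its **cost** is $\sum_a\eta_ar_\nu(a)$. Let $\kappa^*_\gamma(\nu)$ be the infimum of the cost over certificates $(\nu,p,\eta)$ with $\eta$ supported in $E_\nu$, where $\inf\emptyset=\infty$.*

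When $\nu$ has a unique winner, $p$ is determined and the constraints (2) are linear in $\eta$.

To accommodate zero prices, call $\gamma$ *regular* if for every $\mu$ and $\varepsilon>0$ there is a $\xi>0$ with the following property. Any $\nu\in\mathcal M$ within $\xi$ of $\mu$ on $E_\mu\cap E_\nu$ satisfies $E_\nu=E_\mu$ and $\|\Delta_\nu-\Delta_\mu\|_\infty\le\varepsilon$. Positive price lists are regular, by continuity of the gaps.

**Theorem 3**

*(a) If $(\gamma,\kappa)$ is achievable, then $\gamma$ is solvent.*

*(b) If $\gamma$ is solvent and regular and $\kappa\ge\kappa^*_\gamma$, then $(\gamma,\kappa)$ is achievable.*

*(c) If $(\gamma,\kappa)$ is achievable and all prices are positive, then $\kappa(\nu)\ge\kappa^*_\gamma(\nu)$ for every $\nu$ with a unique winner.*

## 3. Algorithm

Our algorithm, Plan, Check and Restart (PCR), follows a cheap certificate for as long as the feedback agrees with it. Otherwise it estimates the whole matrix and plays a safe response. It restarts periodically, so that a brief attack cannot commit it to an expensive certificate.

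**Epochs.** Choose integers $h=h_T\to\infty$ with $h^{20}\le\ln\ln T$, and set

$$\xi=h^{-4},\qquad W=h^2,\qquad t_0=\lceil h^{30}L\rceil,\qquad N_m=\lceil t_{m-1}/h\rceil,\qquad t_m=t_{m-1}+N_m.$$

Epoch $m$ consists of the rounds in $(t_{m-1},t_m]$. Put $s_m=\ln(t_m/t_{m-1})$. A *block* is a group of $h^{13}$ consecutive epochs.

**Plans.** A *plan* is a certificate $(\nu,p,\eta)$ such that:

- every $\nu_a$ lies in $[1/h,1-1/h]$;
- every nonzero entry of $p$ is at least $1/h$;
- $\eta_a\in[1/h,h]$ on $E_\nu$, and $\eta_a=0$ elsewhere.

**Sampling.** In each round of epoch $m$, the learner *probes* (plays) pair $a$ with probability $n_{m,a}/N_m$. With the remaining probability it draws $i\sim p_m$ and plays $(i,i)$. In a *full* epoch, $n_{m,a}=h^9L$. In a *light* epoch, $n_{m,a}=(1+1/h)\eta_as_mL$. These probabilities sum to less than one for large $T$.

Let $x_{m,a}$ and $y_{m,a}$ be the numbers of ones and zeros observed on $a$ in epoch $m$, each divided by $n_{m,a}$. The epoch is *$\tau$-close to $\lambda$ on $F$* if

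$$|x_{m,a}-\lambda_a|\le\tau\quad\text{and}\quad|y_{m,a}-(1-\lambda_a)|\le\tau\qquad\text{for all }a\in F.$$

Finally, obtain $\pi(\lambda)$ from a safe response to $\lambda$ by deleting entries below $1/h$ and renormalizing.

**Algorithm 1: Plan, Check and Restart**

Play arbitrarily for $t_0$ rounds, and let $p_1$ be any arm. Begin each block with no plan in force. In the $k$-th epoch of the block, with global index $m$:

1. Play a light epoch if a plan is in force and $k>W$. Otherwise play a full epoch.
2. If $k=1$, consider the plans $(\nu,p,\eta)$ for which the epoch is $\xi/2$-close to $\nu$ on $E_\nu$. If there are any, adopt one whose cost is within $1/h$ of their infimum.
3. If $k>1$, a plan is in force, and the epoch is not $\xi$-close to $\nu$ on $E_\nu$, drop the plan.
4. If the epoch was light or a plan is now in force, set $p_{m+1}=p$. Otherwise set $p_{m+1}=\pi(x_m\wedge1)$.

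## 4. Regret Analysis

We prove Theorem 3(b) by bounding the regret from self-duels and from probes separately.

**Notation.** Fix $\mu$ and $\varepsilon$. Asymptotic notation refers to $T\to\infty$ and is uniform over adversaries. Let $M$ be the first index with $t_M\ge T$, and extend play to time $t_M$ without corruption. For large $T$,

$$\frac1{2h}\le s_m\le\frac2h,\qquad \frac{N_{m+1}}{N_m},\ \frac{t_{m+1}}{t_m}\le1+\frac2h,\qquad M\le2h\ln T.$$

Let $\bar Z_m$ and $\bar\lambda_m$ be the averages of $Z^t$ and $\widetilde Z^t$ over epoch $m$. Let $C_m$ be that epoch's contribution to $C_\gamma$.

For an epoch associated with a plan $(\nu,p,\eta)$, define a rounded vector $\tilde\lambda_m$ using the grid $\mathcal G=\{h^{-2},2h^{-2},\dots,1-h^{-2}\}$:

- Off $E_\nu$, take the grid point nearest to $\bar\lambda_{m,a}$.
- On $E_\nu$ in a full epoch, take $\nu_a$.
- On $E_\nu$ in a light epoch, round $\bar\lambda_{m,a}$ toward $\nu_a$ to the first point of $\mathcal G\cup\{\nu_a\}$.

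A light epoch *passes* if it is $\xi$-close to $\nu$ on $E_\nu$.

**Definition 4** *Let $\mathcal E$ be the intersection of the following events.*

$\mathcal E^1$: *For all $m\le M$ we have $\|\bar Z_m-\mu\|_\infty\le\xi/16$, and every full epoch is $\xi/8$-close to $\bar\lambda_m$ on $E$.*

$\mathcal E^2$: *At most $h^{-23}\ln T$ light epochs fail to be $\xi/8$-close to $\bar\lambda_m$ on $E_\nu$.*

$\mathcal E^3$: *For every $e\le M$, if all light epochs in $(e-W,e]$ pass, then*

$$\sum_{\substack{e-W<m\le e\\ m\text{ light}}}\ \sum_a\eta_as_m\,d(\nu_a,\tilde\lambda_{m,a})<1.$$

*Here $\nu$ and $\eta$ refer to the plan used in epoch $m$.*

**Lemma 5** *For large $T$, $\Pr(\mathcal E)\ge1-3\delta/4$.*

The proof is in Appendix B. We first show that the corruption pays for all regret from self-duels.

**Lemma 6** *On $\mathcal E$, $\ \sum_{m\le M}N_m\,r_\mu(p_{m+1})\le(1+O(1/h))\,C_\gamma$.*

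**Proof** The triangle inequality and $\mathcal E^1$ give

$$\|\bar\lambda_m-\mu\|_\mu\le C_m/N_m+O(\xi).\tag{3}$$

All nonzero entries of $p_{m+1}$ are at least $1/h$, so $r_\mu(p_{m+1})$ is either zero or at least $\Delta_{\min}/h$. Hence, for $c\ge0$,

$$r_\mu(p_{m+1})\le c+O(h^{-2})\quad\Longrightarrow\quad r_\mu(p_{m+1})\le(1+O(1/h))\,c.\tag{4}$$

We partition the epochs into three cases.

*Case 1: $p_{m+1}$ is a rounded safe response.* The epoch is full, so $x_m\wedge1$ is within $\xi/8$ of $\bar\lambda_m$. Also,

$$r_\mu(p_{m+1})\le(1-K/h)^{-1}\|x_m\wedge1-\mu\|_\mu.$$

By (3) and (4), the epoch contributes at most $(1+O(1/h))C_m$.

*Case 2: $p_{m+1}$ comes from a plan, and the block has no light epoch.* The epoch is $\xi$-close to $\nu$ on $E_\nu$, so $\|\tilde\lambda_m-\bar\lambda_m\|_\infty\le h^{-2}$. Consider the path equal to $\nu$ on $(0,u_0]$ and to $\tilde\lambda_m$ afterwards. It has $\sum_a\eta_aI_a=0$. Applying (2) and letting $u_0\to0$ gives

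$$r_\mu(p)\le\|\tilde\lambda_m-\mu\|_\mu\le C_m/N_m+O(h^{-2}).$$

By (4), the contribution is again at most $(1+O(1/h))C_m$.

*Case 3: $p_{m+1}$ comes from a plan, and the block has a light epoch.* We treat all such epochs of the block together. Let $f$ be the block's first epoch, and let $e$ be the last epoch at whose end the plan is in force. Then $e\ge f+W-1$. The epochs in question are $f,\dots,e$ and possibly one failed light epoch $e+1$. Their total length is at most $(1+2/h)t_e$.

Define a $\nu$-path by

$$\lambda(u)=\tilde\lambda_m\quad\text{for }u\in(t_{m-1}/t_e,\ t_m/t_e],\quad e-W<m\le e,$$

and $\lambda(u)=\nu$ for $u\le t_{e-W}/t_e$. This initial interval has length at most $(1+1/h)^{-W}\le2^{-h}$.

Full epochs contribute nothing to $\sum_a\eta_aI_a(\lambda)$, and all the light epochs involved pass. Thus $\mathcal E^3$ gives $\sum_a\eta_aI_a(\lambda)<1$. Each $\tilde\lambda_m$ involved is within $h^{-2}$ of $\bar\lambda_m$. So (2) and (3) yield

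$$r_\mu(p)\le\int_0^1\|\lambda(u)-\mu\|_\mu\,du\le\frac1{t_e}\sum_{m=f}^eC_m+O(h^{-2}).$$

By (4), these epochs contribute at most $(1+O(1/h))\sum_{m=f}^eC_m$.

No $C_m$ is charged twice, which proves the lemma. ∎

**Lemma 7** *On $\mathcal E$,*

$$\sum_{m\le M}\sum_an_{m,a}r_\mu(a)\le(\kappa^*_\gamma(\mu)+\varepsilon+o(1))L\ln T+o(1)\,C_\gamma.$$

**Proof** Any block contributes at most $|E|h^{22}L$.

Call a block *corrupted* if, in one of its epochs, some pair in $E_\mu$ is flipped at least $\xi N_m/16$ times. Since $\xi N_m\ge h^{25}L$, corrupted blocks contribute $O(h^{-3})C_\gamma$ in total. Call a block *unlucky* if it contains an epoch counted in $\mathcal E^2$. Unlucky blocks contribute $O(L\ln T/h)$.

Consider any other block. Throughout it, $\bar\lambda_m$ is within $\xi/8$ of $\mu$ on $E_\mu$. In particular, its first epoch is $\xi/4$-close to $\mu$ on $E_\mu$.

Increasing $\eta$ preserves (2). So there is a fixed certificate at $\mu$ with support exactly $E_\mu$ and cost at most $\kappa^*_\gamma(\mu)+\varepsilon$. For large $h$ it is a plan and is eligible in Step 2. Hence the algorithm adopts a plan $(\nu,p,\eta)$ of cost at most $\kappa^*_\gamma(\mu)+\varepsilon+1/h$.

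The adopted $\nu$ is within $3\xi/4$ of $\mu$ on $E_\mu\cap E_\nu$. Regularity gives $E_\nu=E_\mu$ and $r_\mu(a)\le(1+o(1))r_\nu(a)$ for all $a$. Each later epoch of the block is $\xi/4$-close to $\mu$ on $E_\mu$, and therefore $\xi$-close to $\nu$. So the plan is never dropped.

Each light epoch in such a block contributes at most $(\kappa^*_\gamma(\mu)+\varepsilon+o(1))Ls_m$, and $\sum_ms_m\le\ln T$. The full epochs of all such blocks contribute at most

$$(M/h^{13}+1)\,W\,|E|\,h^9L=o(L\ln T).\qquad∎$$

**Proof (of Theorem 3(b))** The first $t_1$ rounds cost $o(L\ln T)$. In epoch $m\ge2$, the conditional expected regrets sum to at most

$$N_mr_\mu(p_m)+\sum_an_{m,a}r_\mu(a).$$

We have $N_{m+1}\le(1+2/h)N_m$. So on $\mathcal E$, Lemmas 6 and 7 bound the total by

$$(1+o(1))C_\gamma+(\kappa^*_\gamma(\mu)+\varepsilon+o(1))L\ln T.$$

Inequality (A3) of Appendix A, with failure probability $\delta/4$, transfers this bound to $R_T$. It loses a factor $1+\varepsilon$ and an additive $O(L/\varepsilon)$. Since $\varepsilon$ was arbitrary, Lemma 5 completes the proof. ∎

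**Remark.** Lemmas 5 and 6 use only solvency, and the sum in Lemma 7 is always $O(h^{10}L\ln T)$. Since $h$ may grow arbitrarily slowly, *every* solvent price list admits regret $(1+o(1))C_\gamma+g_TL\ln T$, for any prescribed $g_T\to\infty$.

## 5. Lower Bound

Under $\mu$, the adversary can *simulate* any mean vector $y$. It flips outcomes in the required direction so that $\widetilde Z^t_a\sim\mathrm{Bernoulli}(y_a)$, at expected price $\|y-\mu\|_\mu$ per round. We allow it private coins. By averaging, these can afterwards be fixed.

**Proof (of Theorem 3(a))** Suppose that $\lambda$ has no safe response. By compactness of the simplex, there are $\mu^1,\dots,\mu^\ell$ and $\zeta>0$ such that every $p$ satisfies

$$r_{\mu^j}(p)\ge\|\lambda-\mu^j\|_{\mu^j}+\zeta\quad\text{for some }j.$$

Run the learner on i.i.d. outcomes of mean $\lambda$, and let $\hat p$ be the empirical distribution of the $2T$ arms played. For some $j$, the inequality holds for $\hat p$ with probability at least $1/\ell$.

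Now let the truth be $\mu^j$ and let the adversary simulate $\lambda$. Then $R_T=Tr_{\mu^j}(\hat p)$, while $C_\gamma/T\to\|\lambda-\mu^j\|_{\mu^j}$ in probability. For small $\varepsilon$, the guarantee fails with probability at least $1/\ell-o(1)>\delta$. ∎

Theorem 3(c) follows from the next lemma by taking $k=\kappa(\nu)+\varepsilon$.

**Lemma 8** *Let $\nu\in\mathcal M$ have a unique winner $w$, and let a learner achieve $(\gamma,\kappa)$. Suppose that, for all large $T$, its regret on uncorrupted $\nu$ is at most $kL\ln T$ with probability at least $1/2$. Then some certificate $(\nu,w,\eta)$ has cost at most $k$.*

**Proof** Suppose not. Write $P_\nu$ for the law of the transcript (actions and observations) on uncorrupted $\nu$.

*Step 1: choosing a path.* The set $\{\eta\ge0:\sum_a\eta_ar_\nu(a)\le k\}$ is compact, and each of its points violates (2). Violating (2) is an open condition on $\eta$. Hence there are $\alpha\in(0,1/5)$ and finitely many pairs $(\mu,\lambda)$, say $\ell$ of them, such that:

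- each pair satisfies the left side of (2) with $p=w$;
- each $\eta$ in the set satisfies $\sum_a\eta_aI_a(\lambda)\le1-5\alpha$ for one of the pairs.

Let $Q_a$ count the plays of $a$, and apply this to $\eta=Q/(L\ln T)$. Along an infinite sequence of horizons, a single pair $(\mu,\lambda)$ makes the event

$$\mathcal A=\Big\{\text{the }\nu\text{-regret is at most }kL\ln T,\quad\sum_aQ_aI_a(\lambda)\le(1-5\alpha)L\ln T\Big\}$$

have $P_\nu$-probability at least $1/(2\ell)$. Put

$$D=r_\mu(w),\qquad c=\int_0^1\|\lambda(u)-\mu\|_\mu\,du,\qquad\zeta=(D-c)/4>0.$$

Choose $u_0\in(0,1)$ such that $\lambda=\nu$ on $(0,u_0]$ and $u_0\sum_a\gamma_\mu(a)\le\zeta$.

*Step 2: many windows are poorly monitored.* Let $\omega=\ln(1/u_0)$ and $H=\lfloor(1-\alpha)\ln T/\omega\rfloor-1$. For an offset $s\in[0,\omega)$ and $0\le j\le H$, set $T_j=T^\alpha e^{s+j\omega}\le T$. Window $j\ge1$ consists of the rounds in $(T_{j-1},T_j]$.

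For $t$ in window $j$, put $\lambda^t=\lambda(t/T_j)$ and let $a_t$ be the pair played. Define

$$V_j=\sum_{t\text{ in window }j}d(\nu_{a_t},\lambda^t_{a_t}),$$

where self-duels contribute zero.

Fix a transcript and let $s$ be uniform. The substitution $u=t/T_j$ shows that one play of $a$ contributes at most $I_a(\lambda)/\omega$ to $\mathbb E_s\sum_jV_j$. So on $\mathcal A$, for large $T$, the average of $V_j$ over $s$ and $j$ is at most $(1-3\alpha)L$.

Call window $j$ *quiet* if $V_j\le(1-2\alpha)L$ and at most $T^{\alpha/2}$ plays up to time $T_j$ differ from $(w,w)$. The second condition holds on $\mathcal A$, since $L\ln T=T^{o(1)}$. By Markov's inequality, on $\mathcal A$ at least an $\alpha$ fraction of the pairs $(s,j)$ are quiet. We may therefore fix $s$ so that the expected number of quiet windows under $P_\nu$ is at least $\alpha H/(2\ell)$.

Let $X_t$ be the observation in round $t$, and let $\nu(X_t)$ and $\lambda^t(X_t)$ be its probabilities given $a_t$. In each window, start a process $Y$ at $1/L$ and update it by

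$$Y_t=Y_{t-1}\,\lambda^t(X_t)/\nu(X_t).$$

Put $y_0=\min_a\min(\nu_a,1-\nu_a)$ and $q=e^{-(1-\alpha)L}/L$. Call a window *good* if it is quiet, $Y\le y_0$ throughout, and the final value of $Y$ is at least $q$.

Under $P_\nu$, $Y$ is a martingale, so by (A2) it exceeds $y_0$ with probability $O(1/L)$. Next, $\sum_t\ln(\nu(X_t)/\lambda^t(X_t))$ has compensator $V_j$. The path takes finitely many values, so each conditional variance is at most a constant times the corresponding divergence. Stop the centered sum just before its compensator would exceed $L$. The stopped sum has variance $O(L)$, so by Chebyshev's inequality it exceeds $\alpha L$ with probability $O(1/L)$.

A window is thus quiet but not good with probability $O(1/L)$. For large $T$, the number $G$ of good windows satisfies

$$\mathbb E_\nu G\ge\alpha H/(3\ell).\tag{5}$$

*Step 3: an invisible attack.* Let the truth be $\mu$. Outside the windows, the adversary simulates $\nu$. At the start of each window it draws a hidden bit, equal to 1 with probability $1/L$. As long as $Y$ has not exceeded $y_0$ in that window, it simulates

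$$\lambda^t\ \text{ if the bit is }1,\qquad\frac{\nu-Y_{t-1}\lambda^t}{1-Y_{t-1}}\ \text{ if the bit is }0.$$

The second vector lies in $[0,1]^E$ because $Y_{t-1}\le y_0$. Once $Y$ exceeds $y_0$, the adversary freezes $Y$ and simulates $\nu$ for the rest of the window.

Under the two values of the bit, the probability of observing $X_t$ is, respectively,

$$\nu(X_t)\frac{Y_t}{Y_{t-1}}\qquad\text{and}\qquad\nu(X_t)\frac{1-Y_t}{1-Y_{t-1}}.$$

These factors telescope. Including the prior, the two values of the bit receive weights $Y_{\rm end}\prod_t\nu(X_t)$ and $(1-Y_{\rm end})\prod_t\nu(X_t)$. Consequently **the transcript has law exactly $P_\nu$**. Given the transcript, the bits are independent, and each equals 1 with probability $Y_{\rm end}$ for its window.

Say that a window *succeeds* if it is good and its bit is 1. By (5) and concavity in $G\in[0,H]$,

$$\Pr(\text{some window succeeds})\ge\mathbb E_\nu[1-e^{-qG}]\ge\frac{\alpha}{3\ell}(1-e^{-qH}).$$

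Here $qH=\Omega(\delta e^{\alpha L}/L)$. Since $\delta\to0$ and $L\to\infty$, this probability eventually exceeds $2\delta$.

*Step 4: the price paid.* Success can be recognized at the end of the window. Modify the adversary so that it stops corrupting after its first success. This does not change the probability of a success.

The flips needed to simulate $\lambda^t$ throughout window $j$ are independent across rounds, and their expected price is at most $cT_j+O(1)$. By Hoeffding's inequality, their price is at most $(c+\zeta)T_j$ for every $j$, except with probability $He^{-\Omega(T^\alpha)}=o(\delta)$. All rounds before window $j$ cost at most $\zeta T_j$, by the choice of $u_0$.

Hence, with probability greater than $\delta$, there is a $j$ for which

$$C_\gamma\le(D-2\zeta)T_j\qquad\text{and}\qquad R_T\ge D\,(T_j-1-T^{\alpha/2}).$$

Since $T_j\ge T^\alpha$, $D\le1$ and $L\ln T=T^{o(1)}$, this contradicts achievability at $\mu$ with $\varepsilon=\zeta$. ∎

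## 6. Three Model Classes

For a $\nu$-path $\lambda$, write $\bar\lambda=\int_0^1\lambda(u)\,du$. Pinsker's inequality and Cauchy–Schwarz give the first bound below, and convexity gives the second:

$$I_a(\lambda)\ge2\int_0^1(\lambda_a(u)-\nu_a)^2\frac{du}u\ge4(\bar\lambda_a-\nu_a)^2,\qquad\int_0^1\|\lambda(u)-\mu\|_\mu\,du\ge\|\bar\lambda-\mu\|_\mu.\tag{6}$$

We will also use the fact that a safe response to $\lambda\in\mathcal M$ is supported on the winners of $\lambda$.

### 6.1. Condorcet Winners

Let $\mathcal M$ consist of all matrices with a Condorcet winner $i^*$, with gaps $\Delta_i=\mu_{i^*i}-1/2$. The *local price* $\gamma>0$ charges $\gamma$ on pairs containing $i^*$ and zero elsewhere. Define

$$J_\gamma(\Delta)=\inf\int_0^1d(\tfrac12+\Delta,\,y(u))\,\frac{du}u.$$

The infimum is over scalar $(\frac12+\Delta)$-paths $y$ such that $\gamma\int_0^1|y(u)-\frac12+x|\,du<2x$ for some $x\in(0,\frac12)$.

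**Theorem 9** *With local price $\gamma$, the pair $(\gamma,\kappa)$ is achievable if and only if*

$$\gamma\ge2\qquad\text{and}\qquad\kappa(\mu)\ge\sum_{i\ne i^*}\frac{\Delta_i}{J_\gamma(\Delta_i)}\quad\text{for all }\mu.$$

*For $\gamma\ge2$ we have $J_\gamma(\Delta)\ge4\Delta^2$. Moreover, $J_2(\Delta)\sim4\Delta^2$ as $\Delta\to0$, and $J_\gamma(\Delta)\sim d(\frac12+\Delta,\frac12)\ln\gamma$ as $\gamma\to\infty$. A price below 2 is impossible even under SST and STI with every pair charged.*

**Proof** *Solvency.* The matrix $(\lambda_{ij}-\frac12)$ is skew-symmetric. By the minimax theorem, some $p$ satisfies $\sum_jp_j(\lambda_{ij}-\frac12)\le0$ for all $i$. Then

$$r_\mu(p)\le2\sum_jp_j(\mu_{i^*j}-\lambda_{i^*j}),$$

so every $\gamma\ge2$ is solvent.

Conversely, let $\mu_{ij}=3/4$ for all $i<j$. Let $\lambda$ agree with $\mu$ except that $\lambda_{12}=\frac12-\varepsilon$. Both matrices satisfy SST and STI. A safe response to $\lambda$ must be arm 2, so $\frac12\le\gamma(\frac14+\varepsilon)$. Letting $\varepsilon\to0$ gives $\gamma\ge2$.

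*Upper bound.* If $\nu$ and $\mu$ have different winners, they differ by at least $\Delta_{\min}$ on the pair formed by those winners. That pair lies in $E_\mu\cap E_\nu$. Since the gaps are determined by the winner's row, local prices are regular.

Let $\nu$ have winner $w$. Set $\eta_{wi}=1/J_\gamma(\Delta_\nu(i))$ and all other entries to zero. If the left side of (2) holds for some $\mu$ with winner $i\ne w$, then $y=\lambda_{wi}$ is admissible in the definition of $J_\gamma$, with $x=\mu_{iw}-\frac12$. So $(\nu,w,\eta)$ is a certificate, and Theorem 3(b) applies.

*Lower bound.* Given $\mu$ with winner $w$, obtain $\nu$ by setting all entries not involving $w$ to $1/2$. The gaps are unchanged, and simulating $\nu$ under $\mu$ is free. Lemma 8 therefore gives a certificate $(\nu,w,\eta)$ of cost at most $\kappa(\mu)+\varepsilon$.

Fix $i\ne w$ and an admissible pair $(y,x)$ for $J_\gamma(\Delta_i)$. Modify $\nu$ so that $i$ beats $w$ by margin $x$ and beats every other arm by a sufficiently small margin. With this alternative, the path that varies only the entry $wi$, according to $y$, satisfies the left side of (2). Hence $\eta_{wi}\ge1/J_\gamma(\Delta_i)$. Multiplying by $\Delta_i$ and summing gives the bound.

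*Estimates.* For $\gamma\ge2$, admissibility implies $\int y<\frac12$, so (6) gives $J_\gamma(\Delta)\ge4\Delta^2$. For $\gamma=2$ and small $\Delta$, use step approximations of $y(u)=\frac12+\Delta-2\Delta'u$, with $x=2\Delta'$ and $\Delta'\downarrow\Delta$. Their information is $(4+o(1))\Delta^2$.

For any admissible $y$, the set $\{y>\frac12\}$ has measure at most $2/\gamma$. This gives $J_\gamma(\Delta)\ge d(\frac12+\Delta,\frac12)\ln(\gamma/2)$. In the other direction, the path that jumps to $\frac12-x$ at $u=x/\gamma$ is admissible and has information $d(\frac12+\Delta,\frac12-x)\ln(\gamma/x)$. Let $\gamma\to\infty$ and then $x\to0$. ∎

### 6.2. The Bradley–Terry–Luce Model

Let $\sigma(z)=1/(1+e^{-z})$ and $b>0$. Let $\mathcal M_b$ consist of the matrices $\mu_{ij}=\sigma(\theta_i-\theta_j)$, where $\theta\in[0,b]^K$ has a unique maximum, with gaps as in Section 6.1. Charge the same price $\gamma$ on every pair, so that $C_\gamma=\gamma C$ for the total number of flips $C$. Put

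$$\rho=4\sigma'(b)=\operatorname{sech}^2(b/2),\qquad\gamma^*=\frac2{1+(K-2)\rho}.$$

**Theorem 10** *On $\mathcal M_b$, the price $\gamma$ is achievable with some $\kappa$ if and only if $\gamma\ge\gamma^*$. At $\gamma=\gamma^*$ one may take $\kappa(\mu)=\rho^{-2}\sum_{i\ne i^*}\Delta_i^{-2}$.*

*For fixed $K\ge3$, $b$ and $\gamma\in[\gamma^*,2)$, there are instances with $\Delta_{\min}\to0$ on which $\kappa=\Omega(\Delta_{\min}^{-2})$ is necessary.*

**Proof** *Solvency.* We use every other arm as a referee between $i$ and $j$. Define the skew-symmetric matrix

$$S_{ij}(\lambda)=\lambda_{ij}-\tfrac12+\sum_{k\ne i,j}(\lambda_{ik}-\lambda_{jk}).$$

For $i\ne j$, this involves each of the $2K-3$ pairs meeting $\{i,j\}$ exactly once. Hence $|S_{ij}(\lambda)-S_{ij}(\mu)|\le\|\lambda-\mu\|_1$.

If $i$ is the winner of $\mu$, then $\mu_{ik}-\mu_{jk}\ge\sigma'(b)(\theta_i-\theta_j)\ge\rho\Delta_\mu(j)$. Therefore

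$$\gamma^*S_{ij}(\mu)\ge2\Delta_\mu(j).\tag{7}$$

By the minimax theorem, some $p$ satisfies $S(\lambda)p\le0$. Then (7) gives $r_\mu(p)\le\gamma^*\|\lambda-\mu\|_1$.

Conversely, let $\lambda$ and $\mu$ have utilities $(b-x^2,b,0,\dots,0)$ and $(b,b-x,0,\dots,0)$. A safe response to $\lambda$ must be arm 2. As $x\to0$,

$$r_\mu(2)\sim x/2,\qquad\|\lambda-\mu\|_1\sim(1+(K-2)\rho)\,x/4.$$

So solvency forces $\gamma\ge\gamma^*$.

*A certificate at $\gamma^*$.* Let $\nu$ have winner $w$ and gaps $\Delta_i$. Put $\Delta_a=\Delta_{\min}$ if $w\in a$, and $\Delta_a=\min_{i\in a}\Delta_i$ otherwise. Set

$$\eta_a=\frac{(2K-3)(\gamma^*)^2}{16\Delta_a^2}.$$

Suppose the left side of (2) holds for some $\mu$ with winner $i\ne w$. By (6) and (7), $S_{iw}(\bar\lambda)>0$, whereas $S_{iw}(\nu)\le-2\Delta_i/\gamma^*$. Thus $\sum_a|\bar\lambda_a-\nu_a|\ge2\Delta_i/\gamma^*$, where the sum is over the $2K-3$ pairs meeting $\{i,w\}$.

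All these pairs have $\Delta_a\le\Delta_i$. Cauchy–Schwarz and (6) now give $\sum_a\eta_aI_a(\lambda)\ge1$, so $(\nu,w,\eta)$ is a certificate. Its cost is at most $\rho^{-2}\sum_{i\ne w}\Delta_i^{-2}$, because

$$r_\nu(a)\le1,\qquad\sum_a\Delta_a^{-2}\le(2K-3)\sum_{i\ne w}\Delta_i^{-2},\qquad\gamma^*\le\frac2{(K-1)\rho}.$$

*Prices below 2.* Choose $A>0$ and $u_0\in(0,1)$ with $\gamma(A+1)(1+Ku_0)<2A$. Let $\nu$ and $\mu$ have utilities

$$(b/2,\ b/2-x,\ 0,\dots,0)\qquad\text{and}\qquad(b/2,\ b/2+Ax,\ 0,\dots,0).$$

Consider the $\nu$-path that switches to $\mu$ at time $u_0$ on every pair except $\{1,2\}$. Since $\sigma'\le1/4$, its price is at most $\gamma(A+1)(1+Ku_0)x/4$. For small $x$, this is less than $r_\mu(1)\sim Ax/2$.

The path has information $O(x^2)$ on the pairs $\{2,k\}$ with $k\ge3$, and none elsewhere. These pairs have $r_\nu(a)=\Omega(1)$. So every certificate at $\nu$ costs $\Omega(x^{-2})$. Since $\Delta_{\min}\sim x/4$, Theorem 3(c) completes the proof. ∎

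### 6.3. Tournament Solutions

Let $\mathcal M$ consist of all matrices whose margins $m_a(\mu)=|\mu_a-\frac12|$ are positive. Let the gaps be any function of the induced tournament. Examples are normalized Copeland deficits, or gap $1/2$ for every arm outside the top cycle, uncovered set or Banks set.

**Theorem 11** *The following pair is achievable:*

$$\gamma_\mu(a)=\frac1{m_a(\mu)},\qquad\kappa(\mu)=\sum_a\frac{r_\mu(a)}{4m_a(\mu)^2}.$$

*Suppose further that a Condorcet winner, when it exists, is the only winner. If arm 1 is the Condorcet winner of $\mu$ and arm 2 loses only to arm 1, then every achievable price list has $\gamma_\mu(\{1,2\})\ge2\Delta_\mu(2)/m_{12}(\mu)$.*

**Proof** Given $\lambda$, break ties arbitrarily and choose a winner $w$ of its tournament. If $\mu$ has that tournament, then $r_\mu(w)=0$. Otherwise $\|\lambda-\mu\|_\mu\ge1\ge r_\mu(w)$. So $w$ is a safe response.

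Given $\nu$, take any winner $w$ and set $\eta_a=1/(4m_a(\nu)^2)$. If $\sum_a\eta_aI_a(\lambda)<1$, then (6) shows that $\bar\lambda$ has the same tournament as $\nu$. Thus $w$ is a safe response to $\bar\lambda$, and by (6) the left side of (2) fails. So $(\nu,w,\eta)$ is a certificate, and Theorem 3(b) applies.

For the last claim, change $\mu_{12}$ to $\frac12-\varepsilon$. A safe response to the resulting matrix must be arm 2. Hence $2\Delta_\mu(2)\le\gamma_\mu(\{1,2\})(m_{12}(\mu)+\varepsilon)$, and we let $\varepsilon\to0$. ∎

## 7. Conclusion

The regret that a flip must cause is determined by a one-round condition, and the exploration needed to hold it there is determined by a linear program over paths. Together these give the exact high-probability trade-off for positive prices and unique winners. Transitivity does not lower the price of a flip, whereas a bounded BTL model lowers it by a factor of order $K$.

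Two questions remain. With several winners, solvency still determines the prices, but we have shown only that $\kappa^*_\gamma$ is an upper bound on the exploration cost. It would also be useful to attain the exact trade-off efficiently and with moderate lower-order terms.

## Appendix A. Concentration Inequalities

Besides Hoeffding's inequality, we use three standard facts.

**(A1)** (Freedman, 1975.) If martingale differences satisfy $|X_t|\le1$ and their conditional variances sum to at most $v$, then

$$\Pr\Big(\Big|\sum_tX_t\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+2x/3}\Big).$$

**(A2)** (Ville's inequality.) A nonnegative supermartingale starting at $y$ ever exceeds $z$ with probability at most $y/z$.

**(A3)** Let $X_t\in[0,1]$ have conditional means $\bar X_t$, and let $0<\varepsilon\le1$. With probability at least $1-\beta$,

$$\sum_tX_t\le(1+\varepsilon)\sum_t\bar X_t+\frac{\ln(1/\beta)}\varepsilon.$$

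This follows by applying (A2) to $\exp(\varepsilon\sum_tX_t-(e^\varepsilon-1)\sum_t\bar X_t)$.

## Appendix B. Proof of Lemma 5

Condition on the history before epoch $m$. We have

$$n_{m,a}(x_{m,a}-\bar\lambda_{m,a})=\sum_t\big(\mathbf 1[a\text{ is probed at }t]-n_{m,a}/N_m\big)\widetilde Z^t_a.$$

The adversary fixes $\widetilde Z^t$ before the learner's draw, so this is a martingale with total conditional variance at most $n_{m,a}$. The same holds for the zeros. By (A1), the epoch fails to be $\xi/8$-close to $\bar\lambda_m$ on pair $a$ with probability at most

$$4\exp(-n_{m,a}\xi^2/200).\tag{8}$$

**Event $\mathcal E^1$.** In a full epoch, $n_{m,a}\xi^2=hL$. In every epoch, $N_m\xi^2\ge h^{21}L$. Also, $Me^{-L}\le2h\delta$. So (8), Hoeffding's inequality and a union bound give $\Pr(\neg\mathcal E^1)=o(\delta)$.

**Event $\mathcal E^2$.** In a light epoch, $n_{m,a}\ge L/(2h^2)$ on $E_\nu$. By (8), its conditional failure probability is at most $\beta=4|E|\exp(-L/(400h^{10}))$.

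Let $k=\lceil h^{-23}\ln T\rceil$. For large $T$, the probability of at least $k$ failures is at most

$$\binom Mk\beta^k\le(2e\,h^{24}\beta)^k\le\exp\Big(-\frac{kL}{800h^{10}}\Big)=o(\delta).$$

Here we used $L\ge h^{20}$ and $k/h^{10}\to\infty$.

**Event $\mathcal E^3$.** Fix $e\le M$. Assign a label in $\mathcal G\cup\{*\}$ to each $(m,a)$ with $e-W<m\le e$. In a light epoch, let $z_{m,a}$ be the label, reading $*$ as $\nu_a$. This value is known when the epoch begins. Define

$$F^t_a=\begin{cases}\nu_a/z_{m,a}&\text{if }\widetilde Z^t_a=1,\\ (1-\nu_a)/(1-z_{m,a})&\text{if }\widetilde Z^t_a=0.\end{cases}$$

Start a process $\Phi$ at 1. In each round of these light epochs, multiply it by

$$\exp\Big(-\sum_a\frac{n_{m,a}}{N_m}(F^t_a-1)\Big),$$

and also by $F^t_a$ if $a$ is probed. Since $1+x\le\exp(x)$, $\Phi$ is a nonnegative supermartingale.

There are at most $Mh^{2W|E|}$ choices of $e$ and labels. By (A2), with probability at least $1-\delta/2$, all of them satisfy

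$$\ln\Phi\le\ln(2M/\delta)+2W|E|\ln h=L+o(L/h).\tag{9}$$

On this event, choose the labels that give $z_{m,a}=\tilde\lambda_{m,a}$. Dropping subscripts, the compensating terms for epoch $m$ and pair $a\in E_\nu$ sum to

$$n\Big(\frac{\bar\lambda\nu}z+\frac{(1-\bar\lambda)(1-\nu)}{1-z}-1\Big)=n\,\frac{(\bar\lambda-z)(\nu-z)}{z(1-z)}\le0,$$

because $z$ lies between $\bar\lambda$ and $\nu$. Also, $|\ln F^t_a|\le2\ln h$. Hence, if all these light epochs pass,

$$\ln\Phi\ge\sum_{m,a}n_{m,a}\Big(x_{m,a}\ln\frac{\nu_a}{z_{m,a}}+y_{m,a}\ln\frac{1-\nu_a}{1-z_{m,a}}\Big)\ge\sum_{m,a}n_{m,a}\big(d(\nu_a,\tilde\lambda_{m,a})-4\xi\ln h\big).$$

Since $n_{m,a}\le4L$, the error terms total at most $16W|E|\xi L\ln h=o(L/h)$. Combining this with (9) gives

$$(1+1/h)\,L\sum_{m,a}\eta_as_m\,d(\nu_a,\tilde\lambda_{m,a})\le L+o(L/h).$$

For large $T$, this implies $\mathcal E^3$. The three failure probabilities total $\delta/2+o(\delta)$. ∎

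## Appendix C. A Finite-Time $C/K$ Bound

If constants are not optimized, the rate in Theorem 10 has a simple algorithm. It combines Borda sampling (Jamieson et al., 2015) with an epoch recursion in the manner of Gupta et al. (2019).

**Proposition 12** *There is a learner, using $O(K)$ time per round and not knowing $b$ or $C$, with the following guarantee. For all $\mu\in\mathcal M_b$, $T\ge3$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*

$$R_T=O\Big(\frac C{\rho K}+\frac{K\ln(K\ln T/\delta)}{\rho^2\Delta_{\min}^2}\Big(\ln T+\frac1\rho\Big)\Big),$$

*where the implied constant is absolute.*

**Proof** Let $B_i=\frac1K\sum_k\mu_{ik}$ be the Borda score. As in the proof of (7), $B_{i^*}-B_i\ge\rho\Delta_i$. So the gap $g$ between the two largest scores is at least $\rho\Delta_{\min}$.

*The algorithm.* Let $\Lambda=c_0\ln(K\ln T/\delta)$ for a large constant $c_0$. Epoch $m\ge0$ has length $N_m=2^m\lceil K\Lambda\rceil$. Put $f_m=(K\Lambda/N_m)^{1/3}$ and $\epsilon_0=f_0$, and start with any leader.

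In each round of epoch $m$, probe arm $i$ with probability $\Lambda/(\epsilon_m^2N_m)$ by playing it against a uniformly random arm. A self-comparison scores $1/2$. These probabilities total at most $f_m\le1$. With the remaining probability, play the leader against itself.

At the end of the epoch, estimate $B_i$ by its total score times $\epsilon_m^2/\Lambda$, clipped to $[0,1]$. The arm with the largest estimate becomes the leader. Set $\epsilon_{m+1}=\max(f_{m+1},\hat g_m/8)$, where $\hat g_m$ is the gap between the two largest estimates.

*Estimation error.* Let $C_m$ count the flips in epoch $m$. One flip changes a round's Borda scores by at most $1/K$ each. By (A1) and Hoeffding's inequality, with probability $1-\delta/2$ every estimate in every epoch $m$ has error at most

$$e_m=\epsilon_m+\frac{C_m}{KN_m}.$$

In particular, $|\hat g_m-g|\le2e_m$. With $z_m=(e_m-g/6)_+$, this gives

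$$z_{m+1}\le\frac{z_m}4+\frac{C_{m+1}}{KN_{m+1}}+(f_{m+1}-g/6)_+.$$

The same bound holds for $z_0$ if we put $z_{-1}=0$. Multiply by $N_{m+1}=2N_m$ and sum. Since $N_mf_m=K\Lambda/f_m^2$ grows geometrically,

$$\sum_mN_mz_m=O\big(C/K+K\Lambda/g^2\big).$$

*Regret.* If $e_m\le g/3$, the next leader is correct and $\epsilon_{m+1}\ge g/24$. Epoch $m+1$ then has conditional expected regret $O(K\Lambda/g^2)$.

Otherwise $e_m\le2z_m$, and the next leader has gap at most $2e_m/\rho$. The conditional expected regret of epoch $m+1$ is then at most

$$N_{m+1}(f_{m+1}+4e_m/\rho)\le20N_mz_m/\rho.$$

Epoch 0 costs $O(K\Lambda)$. Summing over the $O(\ln T)$ epochs and applying (A3) with $\varepsilon=1$ proves the claim. ∎
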